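# Only Medians Are Fast: An Exponential Separation among Monotone Affine-Equivariant Resilient Consensus Rules on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, the worst-case convergence time of the Median Consensus Algorithm on undirected networks whose malicious agents are *stubborn*, meaning that they never change their values. With $n$ legitimate agents and a fixed self-weight, every trajectory is within relative error $\varepsilon$ of its limit after $O(n^2\log(n/\varepsilon))$ rounds. No robustness or minimum degree condition is needed, and the bound is tight for $\varepsilon\le 1/n$. This speed singles out the median. Every symmetric, monotone, affine-equivariant rule that ignores a single outlier, and is not a median, needs exponentially many rounds on some undirected regular networks with no malicious agents at all. For community consensus we obtain the same time bound against stubborn adversaries, and a certificate of agreement that holds against arbitrary broadcasting adversaries. Stubbornness cannot be dropped from the time bound: one malicious agent alternating between two values can delay a community for exponentially many rounds.

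Keywords: Consensus, Convergence Time, Malicious Agents, MCA, Communities

## I. Introduction

This work asks how long resilient consensus takes. In the Median Consensus Algorithm (MCA) of Zhang and Sundaram [2], each agent repeatedly moves toward the median of its neighbors' values. Gava, Vékássy, Cavorsi, Gil and Mallmann-Trenn [1] showed that well-connected regions of a network, called *communities*, then agree internally even when the whole network does not. Their guarantee is asymptotic, and it leaves open what happens to agents outside the communities.

Rates are hard to obtain because an agent that discards extreme values listens to neighbors that may not listen to it. An undirected network therefore behaves like a directed one that changes with the state. The usual proofs then give contraction factors that are exponentially close to $1$. The MCA appears to have the same difficulty. An agent of even degree averages its two middle neighbors, and on directed graphs this averaging does lead to exponential convergence times.

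We show that on undirected networks the exponential is real for a whole class of resilient rules, and that the MCA escapes it.

1. On every undirected network with $n$ legitimate agents and any number of stubborn ones, the MCA with a fixed self-weight converges in $O(n^2\log(n/\varepsilon))$ rounds. The exponent $2$ is optimal. For comparison, equal-neighbor averaging can need order $n^3$ rounds [5].
2. Among symmetric, monotone, affine-equivariant rules that ignore one outlier, every rule that is not a median takes exponential time in the worst case. This includes every trimmed mean that discards the extremes and keeps at least three values.
3. Against broadcasting malicious agents that may move, the disagreement within a community is at most $O(n^2)$ times the largest step currently made by its legitimate members. Such an adversary cannot keep a community both divided and at rest. It can, however, keep some communities divided for exponentially long.

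Section II discusses earlier work, and Section III recalls excess robustness. Sections IV and V set up the model. Section VI states the results and proves the upper bounds, and Section VII proves the lower bounds. Sections VIII and IX give applications and conclusions.

## II. Related Literature

Iterated trimming goes back to approximate Byzantine agreement [3]. LeBlanc et al. [4] characterized the networks on which a local trimming rule reaches consensus. The corresponding analysis of the median is in [2], and [1] extends it to communities. We know of no earlier polynomial time bound for the MCA on general undirected graphs.

The MCA is an averaged iteration of a map that is nonexpansive in the maximum norm. Without moving adversaries, its convergence is therefore classical [6], and its steps have size $O(1/\sqrt t)$ [7]. Small steps alone do not bound the distance to the limit, as Example 2 below illustrates.

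Weighted-median opinion dynamics are studied in [8], [9], [10], which establish convergence and criteria for consensus. Hoefer et al. [11] bound the convergence time of an asynchronous median model in which every opinion remains one of the initial opinions. In these models a median agent selects an existing value as its target. They do not contain the averaging of two middle values, which is the main obstacle here.

The closest quantitative work is that of Amir, Nazarov and Peres [12] on asynchronous $\ell^p$-energy minimization. For $1<p<\infty$ they find a worst-case consensus time of $n^{\max\{2p/(p-1),3\}}$ single-agent updates, up to logarithms. This exponent diverges as $p\to1$, and their bounds do not cover the median case $p=1$. They also treat the midrange rule ($p=\infty$) with boundary values, by trapping each trajectory between two monotone ones. That argument uses uniqueness of the fixed point, which fails for the median.

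Our Lemma 1 is inspired by the monotonicity of gradients along optimal play in Richman games and tug-of-war [13], [14]. Celis, Devanur and Peres [15] used such games to bound the convergence time of bargaining dynamics. We also use three standard devices: Perron's greatest subsolution, the supremum of a trajectory over time shifts, and Riesz's rising sun argument. Each is proved in the form we need.

## III. Background: Robustness

Write $\mathcal N_u$ for the set of neighbors of an agent $u$. For a set $S$ of agents, let
$$\mathcal X^r_S=\{u\in S:\ |\mathcal N_u\setminus S|-|\mathcal N_u\cap S|\ge r\}.$$

**Definition 1** (excess robustness [2]). A graph is *$(r,s)$-excess robust* if any two disjoint nonempty sets $S_1,S_2$ satisfy $\mathcal X^r_{S_1}=S_1$, or $\mathcal X^r_{S_2}=S_2$, or $|\mathcal X^r_{S_1}|+|\mathcal X^r_{S_2}|\ge s$.

**Definition 2** (community [1]). Let $V_i$ be a set of agents with at most $f_i$ malicious members, and suppose each member has at most $k_i$ neighbors outside $V_i$. The induced graph $G[V_i]$ is a *$(k_i,f_i)$-community* if it is $(k_i,f_i+1)$-excess robust and has minimum degree at least $2f_i+k_i+1$.

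## IV. Problem Formulation

### A. Graph Structure and Additional Notation

The network is a finite simple undirected graph $G=(V,E)$ with no isolated agents. It has a set $L$ of $n\ge1$ legitimate agents and a set $F=V\setminus L$ of malicious agents. Agent $u$ has degree $d_u$ and holds the value $\xi_u(t)$ in round $t\ge0$.

Inequalities and maxima between vectors are taken coordinatewise, and $\|\cdot\|$ is the maximum norm. A scalar added to a vector is added to every coordinate.

### B. Fault Model

As in the notation of [1], a malicious agent holds one value in each round, and all its neighbors see that value. We call it *broadcasting* if these values are otherwise arbitrary, and *stubborn* if they are constant in time. The simulations in [1] use stubborn agents.

### C. Resilient Rules

**Definition 3.** A *resilient rule of degree $d$* is a function $\psi:\mathbb R^d\to\mathbb R$ such that:

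- $\psi$ is symmetric and is nondecreasing in each argument;
- $\psi(ax+c)=a\psi(x)+c$ for all real $a$ and $c$;
- $\psi(0,\dots,0,1)=0$.

The rule is *a median* if $\psi(x)$ always lies between the two *middle values* of $x$. These are its $\lceil d/2\rceil$-th and $(\lfloor d/2\rfloor+1)$-th smallest entries.

Without the third condition, one malicious neighbor could move the output arbitrarily far. With it, $\psi(x)$ lies between the second smallest and the second largest entry of $x$. The first two conditions make $\psi$ continuous.

## V. The Median Consensus Algorithm and Convergence Time

For $x\in\mathbb R^V$, let $M_u(x)$ be the mean of the two middle values of $(x_v)_{v\in\mathcal N_u}$. Let the *gap* $g_u(x)\ge0$ be half their difference. No neighbor has a value strictly between the middle values, so
$$g_u(x)\le |M_u(x)-x_v|\qquad\text{for every }v\in\mathcal N_u. \tag{1}$$

Fix a self-weight $\alpha\in(0,1)$ and put $\beta=1-\alpha$. The MCA is
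$$\xi_u(t+1)=\alpha\,\xi_u(t)+\beta\,M_u(\xi(t)),\qquad u\in L. \tag{2}$$
On a $d$-regular graph, *running $\psi$* means using $\psi$ of the neighbors' values in place of $M_u$.

With stubborn adversaries we have $\xi(t+1)=\Phi(\xi(t))$, where $\Phi$ acts by (2) on $L$ and as the identity on $F$. The maps $M$ and $\Phi$ are continuous and monotone, and they commute with $x\mapsto ax+c$ for all real $a,c$. Hence $\|\Phi(x)-\Phi(y)\|\le\|x-y\|$.

Let $R$ be the length of an interval that contains all legitimate values at all times. With stubborn adversaries, the range of $\xi(0)$ will do. The *convergence time* is the number of rounds after which $\xi(t)$ stays within $\varepsilon R$ of its limit, where $0<\varepsilon<1/2$.

## VI. Theoretical Results

**Theorem 1.** *Run the MCA on any undirected graph with $n$ legitimate agents, all malicious agents being stubborn. Put $T=\lceil 2^{22}n^2/(\alpha\beta)\rceil$. Then $\xi(t)$ has a limit $\xi^*$, and for every $t\ge0$,*
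$$\|\xi(t)-\xi^*\|\le 2R\sqrt T\;2^{-\lfloor t/T\rfloor}, \tag{3}$$
$$\|\xi(t)-\xi^*\|\le \frac{15n^2}{\beta}\,\|\xi(t+1)-\xi(t)\|. \tag{4}$$
*In particular, for fixed $\alpha$ the convergence time is $O(n^2\log(n/\varepsilon))$.*

Example 1 shows that (4) is tight up to a constant factor, and that the time bound is tight for $\varepsilon\le1/n$. We have not optimized the constants.

**Theorem 2.** *For every $d\ge5$ and $N\ge d$, there is a connected undirected $d$-regular graph with at most $4N+d^3$ agents, all legitimate, and an initial state with values in $\{0,1\}$, such that the following holds. Run any resilient rule of degree $d$ that is not a median, with any $\alpha\in(0,1)$. Then all values converge to $1$, but some value is at most $1/2$ whenever*
$$t+1\le\tfrac12\,e^{(N-d)/d^2}.$$

**Remark 1.** For $d\le4$, every resilient rule is a median. For odd $d$, the only median is the rule of the MCA. Thus, for odd $d\ge3$, *the MCA is the only resilient rule with polynomial convergence time on all $d$-regular graphs*. For even $d\ge4$, the same holds among fixed convex combinations of order statistics, since equivariance under $x\mapsto-x$ forces equal weights on the two middle values. We do not classify other ways of choosing between the middle values.

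**Remark 2.** The separation concerns the time needed to reach the limit, whichever limit that is. The initial state in Theorem 2 is a fixed point of the MCA, so other rules can eventually agree where the median does not.

For a community $G[V_i]$, put $L_i=L\cap V_i$ and $n_i=|L_i|$. Its *disagreement* is
$$\operatorname{osc}_i(t)=\max_{u\in L_i}\xi_u(t)-\min_{u\in L_i}\xi_u(t).$$

**Theorem 3.** *Let all legitimate agents run the MCA.*

*(a) If all malicious agents of $G$ are stubborn, every community satisfies $\operatorname{osc}_i(t)\le4R\sqrt T\,2^{-\lfloor t/T\rfloor}$.*

*(b) Against arbitrary broadcasting adversaries, every community satisfies, in every round,*
$$\operatorname{osc}_i(t)\le\frac{30n_i^2}{\beta}\max_{u\in L_i}|\xi_u(t+1)-\xi_u(t)|.$$

*(c) For every $m\ge1$, there is a $(0,1)$-community with $8m+3$ agents and initial values in $\{0,1\}$ in which one malicious agent, alternating between $1$ and $0$, keeps the disagreement at least $1-t\,2^{2-m}$ in every round $t$.*

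**Remark 3.** Theorem 1 fails on directed graphs. Let agent $0$ be stubborn at $1$, and let agents $1,\dots,n$ start at $0$. Let agent $n$ listen to $n-1$, and let each agent $i$ with $0<i<n$ listen to $i-1$ and $n$. The MCA is then linear, and all values tend to $1$. The associated random walk from $n$ needs $n-1$ consecutive successful coin tosses to reach $0$, so $\xi_n(t)\le t\,2^{1-n}$.

### A. Proof Idea

The proof of Theorem 1 has a static part and a dynamic part.

Suppose that $m$ agents are all rising at the same speed. Follow a random walk that steps from an agent to one of its two middle neighbors. Since edges are undirected, (1) limits how quickly the gap can grow along this walk. The walk therefore leaves the group in $O(m^2)$ expected steps (Lemma 1). It follows that a rising group catches up with its surroundings in $O(m^2)$ rounds (Proposition 1 and Lemma 3).

This does not yet exclude a wave that circulates for a long time. For each slope $\theta$, we measure how far some agent will rise above a line of that slope. If this quantity barely decreases during $w$ rounds, then on the order of $\sqrt w$ agents or more nearly attain it. We choose time windows and slopes for which these sets of agents are disjoint. A wave lasting much longer than $n^2$ rounds would then need more than $n$ agents (Proposition 2).

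### B. Formal Analysis

Throughout this subsection, malicious agents are stubborn.

**Lemma 1.** *Let $U\subseteq L$ with $|U|\le m$, let $\lambda>0$, and suppose $M_u(y)=y_u+\lambda$ for all $u\in U$. For each $u\in U$, choose neighbors $u^\pm$ with $y_{u^\pm}=M_u(y)\pm g_u(y)$. If $\tau\in\mathbb R^V$ vanishes outside $U$ and*
$$\tau_u=1+\tfrac12(\tau_{u^-}+\tau_{u^+})\qquad(u\in U),$$
*then $\tau\le m(m+1)$.*

*Proof.* Consider the walk that moves from $u$ to $u^\sigma$, where $\sigma\in\{-1,+1\}$ is a fair coin, until it leaves $U$. It suffices to bound the expected exit time by $m(m+1)$, because that expectation is then the unique solution $\tau$.

Write $g_u=g_u(y)$, and suppose that $v=u^\sigma$ lies in $U$. Then $y_v=y_u+\lambda+\sigma g_u$. Since $u$ is also a neighbor of $v$, inequality (1) gives
$$g_v\le|y_v+\lambda-y_u|=|g_u+2\lambda\sigma|.$$
Define $Y_u=4\lambda y_u-g_u^2$. Then
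$$Y_v\ge4\lambda(y_u+\lambda+\sigma g_u)-(g_u+2\lambda\sigma)^2=Y_u,$$
with equality only if $g_v=|g_u+2\lambda\sigma|$. So the walk never returns to a level set of $Y$ in $U$ that it has left.

Suppose the walk enters a level set $C$ of size $c$. Let $W_0$ be the gap at the point of entry, and let $\sigma_0,\sigma_1,\dots$ be the subsequent coins. Set
$$W_{j+1}=W_j+2\lambda\sigma_j\operatorname{sgn}(W_j),\qquad \operatorname{sgn}(0)=1.$$
This is a simple symmetric random walk with step $2\lambda$. As long as the original walk stays in $C$, its current gap equals $|W_j|$.

During this time, $W_j$ stays in the set $\{\pm g_v:v\in C\}$, and hence in a block of at most $2c$ consecutive lattice sites. By the gambler's ruin formula, the expected time spent in $C$ is at most $c(c+1)$. Summing over the level sets gives at most $m(m+1)$. ∎

**Proposition 1.** *Let $S\subseteq L$ with $|S|\le m$, let $\lambda_0>0$, and suppose $M_u(z)\ge z_u+\lambda_0$ for all $u\in S$. For every $\lambda\ge\lambda_0$ there is a vector $y$, equal to $z$ outside $S$, such that*
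$$z-m(m+1)(\lambda-\lambda_0)\le y\le z,\qquad M_u(y)\ge y_u+\lambda\quad(u\in S).$$

*Proof.* For $\mu\ge\lambda_0$, let $\mathcal A_\mu$ be the set of vectors $y\le z$ that equal $z$ outside $S$ and satisfy $M_u(y)\ge y_u+\mu$ on $S$. Note that $z\in\mathcal A_{\lambda_0}$.

Put $B=\max_v z_v$. Given $y\in\mathcal A_\mu$ and $\mu'\ge\mu$, form the vector $B-(\mu'/\mu)(B-y)$, which is at most $y$. Raising its coordinates outside $S$ back to $z$ gives an element of $\mathcal A_{\mu'}$. Thus every $\mathcal A_\mu$ is nonempty.

Each $\mathcal A_\mu$ is also closed, bounded above, and stable under maxima. It therefore has a greatest element $y^\mu$. The construction above and the inclusion $\mathcal A_{\mu'}\subseteq\mathcal A_\mu$ give
$$0\le B-y^\mu\le B-y^{\mu'}\le(\mu'/\mu)(B-y^\mu),$$
so $y^\mu$ is continuous in $\mu$. Wherever $y^\mu_u<z_u$, we have $M_u(y^\mu)=y^\mu_u+\mu$, since otherwise that coordinate could be raised.

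Let $\mu$ be the largest number in $[\lambda_0,\lambda]$ with $z-y^\mu\le m(m+1)(\mu-\lambda_0)$. Suppose that $\mu<\lambda$. Choose $\mu_j\downarrow\mu$ in $(\mu,\lambda]$ so that the set $U=\{u:y_u^{\mu_j}<z_u\}$ and a choice of middle neighbors $u^\pm$ for $y^{\mu_j}$ do not depend on $j$. The equations
$$y^\nu_u+\nu=\tfrac12(y^\nu_{u^-}+y^\nu_{u^+})\quad(u\in U),\qquad y^\nu_u=z_u\quad(u\notin U)$$
hold for every $\nu=\mu_j$. By continuity they also hold for $\nu=\mu$.

Subtracting, we find that $\tau=(y^\mu-y^{\mu_1})/(\mu_1-\mu)$ satisfies the hypothesis of Lemma 1 with $y=y^{\mu_1}$. Hence $y^\mu-y^{\mu_1}\le m(m+1)(\mu_1-\mu)$, which contradicts the maximality of $\mu$. So $\mu=\lambda$, and $y^\lambda$ is the required vector. ∎

We now turn to trajectories.

**Definition 4** (surplus). For $\theta>0$ and rounds $a\le b$, put
$$A_u^\theta(a,b)=\xi_u(b)-\xi_u(a)-\theta(b-a),\qquad D_\theta(t)=\max_{u\in V,\ b\ge t}A^\theta_u(t,b).$$

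The maximum exists because the trajectory is bounded. In the next two proofs we write $z(t)=\xi(t)-\theta t$. Then
$$z(t+1)=\Phi(z(t))-\theta,\qquad A_u^\theta(a,b)=z_u(b)-z_u(a).$$

**Lemma 2.** *The surplus $D_\theta(t)$ is nonincreasing in $t$. If $D_\theta(t+1)>0$, then*
$$D_\theta(t)-D_\theta(t+1)\ge\alpha\min_{u\in L}|\xi_u(t+1)-\xi_u(t)-\theta|.$$

*Proof.* For all $b\ge t$ we have $z(b)\le z(t)+D_\theta(t)$. Applying $\Phi$ proves the first claim.

Now let $D_\theta(t+1)=A_u^\theta(t+1,b)>0$. Then $u\in L$ and $b\ge t+2$. Put $e=z_u(t+1)-z_u(t)$. Starting one round earlier gives $D_\theta(t)\ge D_\theta(t+1)+e$. By (2), we also have
$$\begin{aligned}D_\theta(t+1)&=\alpha\,[z_u(b-1)-z_u(t)]+\beta\,[M_u(z(b-1))-M_u(z(t))]\\&\le\alpha\,[D_\theta(t+1)+e]+\beta D_\theta(t).\end{aligned}$$
The decrease is therefore at least $\max\{e,-\alpha e/\beta\}\ge\alpha|e|$. ∎

For $m\ge1$, define the window length
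$$w_m=\lceil2m(m+1)/\beta\rceil\le5m^2/\beta.$$

**Lemma 3.** *Let $w=w_m$, $t\ge w$, $D=D_\theta(t-w)$ and $0<\Delta<D$. Suppose that no value ever increases by more than $D-\Delta$ within $w$ rounds. Let*
$$S=\{u:\ A_u^\theta(a,b)>D-\Delta\text{ for some }a,b\text{ with }t-w\le a\le t\le b\}.$$
*Then $S\subseteq L$. If $|S|\le m$, then $D_\theta(t)\le D-\Delta/2$.*

*Proof.* Put $\hat z=\max_{b\ge t}z(b)$. Take $u\in S$ with a corresponding round $a$, and let $b\ge t$ attain $\hat z_u$. Then $\xi_u(b)-\xi_u(a)>D-\Delta>0$. So $u$ is legitimate and $b-a>w$, which gives $b>t$. Consequently
$$\hat z_u+\theta=\Phi_u(z(b-1))\le\Phi_u(\hat z),$$
that is, $M_u(\hat z)\ge\hat z_u+\theta/\beta$.

Suppose $|S|\le m$. Apply Proposition 1 to $\hat z$, with $\lambda_0=\theta/\beta$ and $\lambda=(\theta+\Delta/w)/\beta$. We obtain a vector $y$ with
$$\hat z-\Delta/2\le y\le\hat z,\qquad\Phi_u(y)\ge y_u+\theta+\Delta/w\quad(u\in S).$$
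We claim that
$$z(t-w+j)\ge y-D+j\Delta/w\qquad(0\le j\le w).$$
For $j=0$, this follows from the definition of $D$. Outside $S$, it holds for every $j$ by the definition of $S$. On $S$, it passes from $j$ to $j+1$ by applying $\Phi$ and subtracting $\theta$.

Taking $j=w$ gives $\hat z-z(t)\le D-\Delta/2$, as required. ∎

The quantity that decays geometrically is a one-sided Hölder constant in time:
$$H(t)=\sup_{u\in V,\ t\le a<b}\frac{\xi_u(b)-\xi_u(a)}{\sqrt{b-a}}.$$
It is nonincreasing and satisfies $0\le H(t)\le R$.

**Proposition 2.** *For every $t\ge0$, we have $H(t+T)\le H(t)/2$.*

*Proof.* By shifting time, we may take $t=0$. Suppose that $H(T)>H(0)/2$. Then for some $h\ge1$, some value increases by more than $\frac12H(0)\sqrt h$ during $h$ rounds that start at time $T$ or later. Rescale all values so that $H(0)=\sqrt h$.

This increase now exceeds $h/2$, and every increase over $\ell$ rounds is at most $\sqrt{h\ell}$. In particular,
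$$\text{no value increases by more than }h/8\text{ within }h/64\text{ rounds}. \tag{5}$$
Since $D_\theta$ is nonincreasing and $\sqrt{h\ell}-\ell/8\le2h$, we also have
$$h/4\le D_\theta(t)\le2h\qquad\text{for }0\le t\le T\text{ and }\theta\in[\tfrac18,\tfrac14]. \tag{6}$$
By (5) and (6), Lemma 3 applies to these slopes on any window in $[0,T]$, provided that $w\le h/64$ and $0<\Delta\le h/8$.

Put $m=\lfloor\beta h/(2^{11}n)\rfloor$. We reach a contradiction in each of three cases.

*Case 1: $m=0$.* Given any $n$ points, the set of $\theta$ within distance $r$ of them has measure at most $2nr$. So the integral over $[\frac18,\frac14]$ of the distance to the nearest point is at least
$$\int_0^{1/(16n)}\left(\tfrac18-2nr\right)dr=\frac1{256n}.$$
Sum Lemma 2 over $0\le t<T$, use (6), and integrate over $\theta$. This gives $\alpha T/(256n)\le h/4$. Since $h<2^{11}n/\beta$, we get $T<2^{17}n^2/(\alpha\beta)$, which is false.

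*Case 2: $m\ge n$.* Here $w_n\le h/64$ and $32w_n\le T$. Apply Lemma 3 with window length $w_n$, slope $1/4$ and $\Delta=h/8$. The condition $|S|\le n$ is automatic, so each window lowers the surplus by at least $h/16$. After $32$ windows the surplus is at most $0$, contrary to (6).

*Case 3: $1\le m<n$.* Set
$$w=w_m,\qquad K=\lceil2n/m\rceil,\qquad\gamma=\frac1{64K},\qquad\Delta=3\gamma w.$$
For $1\le j\le K$, put $\theta_j=\frac14-8\gamma j\in[\frac18,\frac14]$, and abbreviate $D_j=D_{\theta_j}$. We have $K\le3n/m$ and $2^{11}n/\beta\le h/m\le2^{12}n/\beta$. Therefore
$$2Kw\le\frac{30nm}{\beta}\le\frac h{64},\qquad \frac{4h}\gamma+2Kw\le257Kh\le\frac{771\cdot2^{12}n^2}{\beta}\le T. \tag{7}$$
In particular, $w\le h/64$ and $\Delta\le h/8$.

*Choosing the windows.* Call a round $t\in\{1,\dots,T\}$ *$j$-calm* if
$$D_j(a)-D_j(t)\le\gamma(t-a)\qquad\text{for all }0\le a\le t. \tag{8}$$
The running maximum of $D_j(t)+\gamma t$ increases only in $j$-calm rounds, and by at most $\gamma$ in each. By (6), its total increase is at least $\gamma T-2h$. So at most $2h/\gamma$ rounds fail to be $j$-calm.

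Choose $t_0$ uniformly from $\{0,\dots,T-2Kw\}$, and put $t_j=t_0+2jw$. By (7), each $t_j$ is $j$-calm with probability at least $1/2$. Fix $t_0$ so that the set $J$ of indices $j$ for which $t_j$ is $j$-calm has size at least $K/2$.

For $j\in J$, let $S_j\subseteq L$ be the set of Lemma 3 for the slope $\theta_j$ and the window $[t_j-w,t_j]$. By (8), $D_j$ falls by at most $\gamma w<\Delta/2$ on this window. Hence $|S_j|>m$.

*The sets $S_j$ are disjoint.* Suppose that $u\in S_i\cap S_j$, where $i<j$ lie in $J$. Let $(a,b)$ and $(a',b')$ be pairs of rounds witnessing the two memberships. Put $\ell=a'-a$, so that $w\le\ell\le2Kw\le h/64$.

The value of $u$ increases by more than $h/8$ from round $a$ to round $b$. So (5) gives $b>a'$, and therefore
$$\begin{aligned}A_u^{\theta_i}(a,a')&=A_u^{\theta_i}(a,b)-A_u^{\theta_i}(a',b)\\&>D_i(t_i-w)-\Delta-D_i(a')\ \ge\ -\Delta.\end{aligned}$$
On the other hand, $D_j(t_j-w)\ge D_j(t_j)$ and $t_j-a\le\ell+w$. So (8) gives
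$$\begin{aligned}A_u^{\theta_j}(a,a')&=A_u^{\theta_j}(a,b')-A_u^{\theta_j}(a',b')\\&<D_j(a)-D_j(t_j)+\Delta\ \le\ \gamma(\ell+w)+\Delta.\end{aligned}$$
Subtracting the first estimate from the second yields
$$8\gamma\ell\le(\theta_i-\theta_j)\ell<\gamma\ell+7\gamma w\le8\gamma\ell,$$
which is impossible.

The disjoint sets $S_j$ together contain more than $mK/2\ge n$ legitimate agents. This is the final contradiction. ∎

### C. Proof of Theorem 1

Apply Proposition 2 to $\xi$ and to $-\xi$. For $jT\le a<b\le(j+1)T$, we obtain
$$\|\xi(b)-\xi(a)\|\le R\sqrt T\,2^{-j}.$$
Summing over $j\ge\lfloor t/T\rfloor$ proves convergence and (3).

For (4), we may take $t=0$. Put $\delta=\|\xi(1)-\xi(0)\|$ and $w=w_n$. Since $\Phi$ is nonexpansive, every later step also has norm at most $\delta$.

Suppose that $D=D_\theta(0)>3\delta w$ for some $\theta>0$. Choose $\Delta$ with $2\delta w<\Delta<D-\delta w$. Lemma 3 gives $D_\theta(w)<D-\delta w$. But if $D=A_u^\theta(0,b)$, then $b>w$ and
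$$D_\theta(w)\ge A_u^\theta(w,b)\ge D-\delta w,$$
a contradiction.

Thus $D_\theta(0)\le3\delta w$ for every $\theta>0$. Letting $\theta\to0$ gives $\xi(b)-\xi(0)\le3\delta w\le15n^2\delta/\beta$ for every $b$. The same holds for $-\xi$, which proves (4). ∎

### D. Proof of Theorem 3(a) and (b)

We first show that if $M_u(y)=y_u$ for all $u\in L_i$, then $y$ is constant on $L_i$. This is the fixed-point form of the theorem in [1].

Suppose that $a=\min_{L_i}y$ is smaller than $b=\max_{L_i}y$. Apply Definition 1 in $G[V_i]$ to
$$S_1=\{u\in V_i:y_u\ge b\},\qquad S_2=\{u\in V_i:y_u\le a\}.$$
Each of the three alternatives yields a legitimate agent $u$ in $\mathcal X^{k_i}_{S_1}\cup\mathcal X^{k_i}_{S_2}$. By symmetry, take $u\in S_1$, so that $y_u=b$.

Agent $u$ has at most $k_i$ external neighbors, so at least half of all its neighbors have values below $b$. It also has at least $f_i+k_i+1$ neighbors in $L_i$ and at most $f_i+k_i$ others. So more than half of its neighbors have values at most $b$. Hence $M_u(y)<b$, a contradiction.

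Part (a) now follows from (3), because $\xi^*$ is a fixed point.

For part (b), freeze every agent outside $L_i$ at its value in round $t$, and run the MCA from $\xi(t)$. This auxiliary system has $n_i$ legitimate agents. Its first step on $L_i$ is the actual step of round $t$, and its limit is constant on $L_i$. Applying (4) to it proves (b). ∎

*Implications.* Theorem 1 makes no use of communities. With stubborn adversaries, every legitimate agent settles within the same time bound, including those that belong to no community. The conditions of [1] serve only to ensure that certain limits coincide.

## VII. Lower-Bound Examples

### A. Setup

**Example 1: The cycle.** Take a cycle of $n\ge7$ legitimate agents, with $\xi_j(0)=\cos(2\pi j/n)$.

**Example 2: A rule that is not a median.** Fix $d\ge5$ and $N\ge d$, and let
$$\mathcal O=\{d-2,\,d-4,\,\dots,\,-(d-2)\}.$$
Take agents $1,\dots,4N$, all starting at $0$. Agent $i$ has *depth* $\min\{i,4N+1-i\}$. Add the following edges.

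- Join $i$ to $i+o$ for each nonzero $o\in\mathcal O$, whenever both agents exist.
- If $d$ is even, so that $0\in\mathcal O$, join $i$ to its mirror image $4N+1-i$.
- Within each half of the line, join depth $j$ to depth $j+N$ by a *chord*, for $1\le j\le N$.

The first step leaves $q\le(d-1)^2/4$ edges missing at each end of the line. Pair each missing edge with its mirror image. For each pair, add an *anchor*, which is a copy of $K_{d+1}$ with one edge removed and all values starting at $1$. Use its two vertices of degree $d-1$ to supply the two missing edges.

The resulting graph is simple, connected and $d$-regular, with at most $4N+d^3$ agents.

**Example 3: An adversary that moves.** Split a cycle of length $8m$ into two arcs $P_0$ and $P_1$ of $4m$ agents each. Add an agent $v_0$ adjacent to all of $P_0$, and an agent $v_1$ adjacent to all of $P_1$. Finally, add a malicious agent $v_*$ adjacent to the whole cycle.

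The agents of $P_0\cup\{v_0\}$ start at $0$, and those of $P_1\cup\{v_1\}$ start at $1$. The malicious agent alternates between $1$ and $0$.

### B. Findings

**Theorem 1 is tight.** In Example 1, the median is the mean of the two neighbors. Hence $\xi(t)=\rho^t\xi(0)$, where
$$\rho=1-\beta\bigl(1-\cos(2\pi/n)\bigr)\ge1-2\pi^2\beta/n^2.$$
For $\varepsilon\le1/n$, the convergence time is therefore $\Omega(n^2\log(n/\varepsilon))$. Moreover, the distance to the limit is at least $n^2/(2\pi^2\beta)$ times the current step.

**Proof of Theorem 2.** Run $\psi$ on Example 2. All values stay in $[0,1]$. The anchors stay at $1$, because each anchor vertex has at most one neighbor outside its anchor.

*All values tend to $1$.* Let $\kappa=\lfloor(d-1)/2\rfloor$, which is the number of positive elements of $\mathcal O$. Let $p\ge0$ be the value of $\psi$ on $\kappa$ ones and $d-\kappa$ zeros. If $p=0$, then monotonicity and equivariance bound $\psi$ above by the upper middle value and below by the lower one. Since $\psi$ is not a median, $p>0$.

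We have $\xi(1)\ge\xi(0)$, so the trajectory increases to a fixed point. Suppose that the minimum of this fixed point is $a<1$, and let $i$ be the first agent on the line that attains it. Its $\kappa$ neighbors to the left, counting anchors, have values at least $a+\delta$ for some $\delta>0$. Its other neighbors have values at least $a$. Its rule therefore returns at least $a+p\delta>a$, a contradiction.

*Convergence is slow.* Put $\phi(j)=e^{-j/d^2}$ and $\eta=\phi(N-d)$. We show by induction on $t$ that every agent $u$ of depth $j$ satisfies
$$\xi_u(t)\le\phi(j)+t\eta. \tag{9}$$

First let $j\le N$. The $d$ neighbors of $u$ can be indexed by $o\in\mathcal O\cup\{-d\}$ so that neighbor $o$ has value at most $\phi(j-o)+t\eta$. The index $-d$ stands for the chord. Anchors correspond to $j-o\le0$, where $\phi(j-o)\ge1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\phi(j-o)\le\phi(j)\left(1+\frac{o+1}{d^2}\right).$$
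The numbers $o+1$ are $d-1,d-3,\dots,-(d-1)$. They are symmetric about $0$, so $\psi$ vanishes on them. Thus the rule returns at most $\phi(j)+t\eta$, and (9) persists.

Now let $j>N$. Agent $u$ and all its neighbors except the chord neighbor have depth at least $N-d$. Their values are thus at most $(t+1)\eta$. The rule returns at most the second largest of its inputs, so $\xi_u(t+1)\le(t+1)\eta$. This completes the induction.

By (9), every agent of depth greater than $N$ has value at most $(t+1)\eta$ in round $t$. This is the claimed bound. ∎

**Proof of Theorem 3(c).** We use Example 3.

*The graph is a $(0,1)$-community.* Its minimum degree is $4$. Let $S_1,S_2$ be disjoint and nonempty, labeled so that $v_*\notin S_2$.

- If $S_2$ contains the whole cycle, then $S_1$ is an independent set, so $\mathcal X^0_{S_1}=S_1$.
- If $S_2$ contains at most one cycle agent, then $\mathcal X^0_{S_2}=S_2$.
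- Otherwise, two cycle agents of $S_2$ each have a cycle neighbor outside $S_2$. Counting $v_*$, each has at least two of its four neighbors outside $S_2$. So $|\mathcal X^0_{S_2}|\ge2$.

*The disagreement persists.* The *depth* of an agent of $P_0$ is its distance along the cycle to $P_1$. Each depth from $1$ to $2m$ occurs twice. Put $\eta=2^{1-m}$. Let $c_t=1$ if $v_*$ holds $1$ in round $t$, and let $c_t=1+\beta/4$ otherwise. We claim that
$$\xi_{v_0}(t)\le t\eta,\qquad \xi_u(t)\le c_t2^{-j}+t\eta\quad\text{for }u\in P_0\text{ of depth }j. \tag{10}$$
This holds for $t=0$. Agents of $P_1$ always satisfy the second bound with $j=0$. Assume (10) in round $t$.

Consider an agent $u$ of depth $j<2m$. Its neighbors are $v_0$, $v_*$, and agents of depths $j+1$ and $j-1$.

- If $v_*$ holds $1$, the median is at most $\frac54\,2^{-j}+t\eta$. So $\xi_u(t+1)\le(1+\beta/4)2^{-j}+t\eta$.
- If $v_*$ holds $0$, the median is at most $\frac14c_t2^{-j}+t\eta$. Since $(1-\frac34\beta)(1+\frac14\beta)\le1$, we get $\xi_u(t+1)\le2^{-j}+t\eta$.

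It remains to treat $v_0$ and the two agents of depth $2m$. By (10), agent $v_0$ and all agents of depth at least $m$ have values at most $(t+1)\eta$. These agents form a strict majority of the neighbors of each of the three remaining agents. So the new values of those three are also at most $(t+1)\eta$, which proves (10).

The induction works for either starting value of $v_*$, so it also applies to $1-\xi$ on the other arc. Hence $\xi_{v_1}(t)-\xi_{v_0}(t)\ge1-2t\eta=1-t\,2^{2-m}$. ∎

## VIII. Practical Use Cases

*Deciding when to stop.* A sensor network has to end its computation after finitely many rounds. Suppose that no member of a community moves by more than $\delta$ in a single round. By Theorem 3(b), its legitimate members then agree to within $30n_i^2\delta/\beta$. This test does not require knowing which members are malicious.

*Choosing a robust aggregator.* A trimmed mean uses more of its inputs than the median, and one might expect it to converge sooner. Theorem 2 shows that it can be far from its limit for exponentially long, even without faults. A polynomial running-time guarantee for such a rule must therefore assume more about the network than that it is undirected and of bounded degree.

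## IX. Conclusions

On undirected networks with stubborn adversaries, the MCA converges in $O(n^2\log(n/\varepsilon))$ rounds, and the exponent is optimal. Every resilient rule in the sense of Definition 3 that is not a median has exponential worst-case convergence time. A single moving adversary can also make the MCA exponentially slow in a community, although the disagreement then shows in the size of the agents' steps.

Three questions remain open. Is the factor $\log n$ needed when $\varepsilon$ is constant? Does the bound extend to random asynchronous updates? Can a moving adversary with a bounded number of neighbors still cause an exponential delay?
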